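# Improved Schemes and Converse Bounds for Weak Private Information Retrieval on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph-based storage, $N$ servers form the vertices of a simple graph, and each of its $K$ edges is a file held by the two endpoints. Graph-based weak private information retrieval (G-WPIR) lowers the download needed to retrieve a file by letting the servers learn a limited amount about its index. Vidya, Anand and Krishnan gave achievable tradeoffs under mutual information leakage and maximal leakage. We improve both by unbounded factors and prove converses for arbitrary one-round protocols.

If the mutual information leakages sum to $\Lambda$ bits, download $1+2\min\{N2^{-\Lambda/3},K2^{-\Lambda}\}$ suffices on every graph. This is optimal up to a constant factor on dense graphs and on graphs of bounded degree. If each server has maximal leakage $\log\lambda$, with $\lambda$ above and bounded away from $3/2$, the optimal download is $\Theta(1+\sqrt{N/\lambda})$ on dense graphs and $\Theta(\max\{1,\sqrt{d/\lambda},d^{3/5}\lambda^{-4/5}\})$ on $d$-regular graphs without four-cycles. For fixed $\lambda<3/2$ it is $\Theta(N)$ on every regular graph. All our schemes have unit subpacketization. Those attaining the maximal leakage bounds let a server return several bits, which we show is necessary on complete graphs.

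## I. Introduction

Private information retrieval (PIR) [1] allows a client to obtain a file from several servers without revealing its index to any one of them. The *rate* of a protocol is the file size divided by the expected download. Sun and Jafar [2] found the largest rate for fully replicated storage.

Raviv, Tamo and Yaakobi [3] introduced PIR for storage described by a graph (G-PIR), and bounds for many graphs followed [4]–[7]. Strict privacy is expensive in this model. On the complete graph $K_N$, the optimal normalized download lies between $(\mathrm e-2-o(1))N$ and $(3/4+o(1))N$ [6].

Weak PIR [8], [9] trades privacy for rate, with leakage measured by mutual information (MI) or maximal leakage [10]. Vidya, Anand and Krishnan [11] brought this problem to graphs. They biased the coins in the protocol of [7], computed the resulting tradeoffs, and asked for converses and better schemes. On $K_N$, their general protocol downloads at least $N-1-\lambda$ bits at maximal leakage $\log\lambda$.

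Seshadri and Krishnan [12] analyzed the same protocol under the stronger requirement of $\epsilon$-privacy and proved a converse for that metric. Meel, Nomeir and Ulukus [13] obtained download $O(\sqrt d)$ on $d$-regular edge-transitive graphs under *local* privacy, which does not limit the leakage to servers that do not store the desired file.

In this work, we give new schemes and converses for the two metrics of [11]. Our contributions are as follows.

- Section II describes the model and states the main results. Theorems 1 and 2 give upper and lower bounds for arbitrary simple graphs, under MI leakage and maximal leakage respectively. Corollary 1 lists the graphs and leakage ranges for which we show that they match up to constants.
- Section III presents three protocols. Section IV analyzes them and derives both converses from a single inequality, which holds for nonlinear protocols and any file size.
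- Section V treats special graphs. For protocols with one XOR per server, as in [11], the optimal rate on $K_N$ is $(1+o(1))2\lambda/N$ when $\lambda\to\infty$ and $\lambda=o(N)$. We also determine the optimal download under $\epsilon$-privacy on dense graphs, up to a constant factor.

The gains concern large graphs, and we have not optimized the constants. Section VI lists the cases that remain open.

*Notation:* We write $[N]=\{1,\dots,N\}$, $\oplus$ for XOR and $\triangle$ for symmetric difference. The logarithm $\log$ is binary. A *$t$-random subset* contains each element independently with probability $t$. Subscripts on $O$ and $\Theta$ list the parameters on which the constants may depend.

## II. System Model and Main Results

### A. System Model

*1) Storage Model:* Let $\mathcal G=([N],\mathcal E)$ be a simple graph with $K$ edges and no isolated vertices. The files $W_e$, $e\in\mathcal E$, are independent uniform strings of $L$ bits. Server $n$ stores the files indexed by its incident edges $\mathcal E_n$. It has neighborhood $\mathcal N(n)$ and degree $d_n$.

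Let $\Delta$ be the maximum degree and $\bar d=2K/N$ the average degree. Let $\gamma$ be the least positive integer such that any two distinct vertices have at most $\gamma$ common neighbors. Thus $\gamma=1$ exactly when $\mathcal G$ has no four-cycle. We call graphs *dense* if $K\ge cN^2$ for a fixed $c>0$.

*2) PIR Protocol:* The desired index $\theta$ is uniform on $\mathcal E$. In one round, the client sends queries $Q_n$ from finite sets, with $(\theta,Q_{[N]})$ independent of the files. The answer $A_n$ is any function of $Q_n$ and the files at server $n$. We require $H(W_\theta\mid\theta,Q_{[N]},A_{[N]})=0$. The normalized download and the rate are

$$D=\frac1L\sum_{n}H(A_n\mid Q_n),\qquad R=\frac1D. \tag{1}$$

A protocol is *single-XOR* if $L=1$ and every server is silent or returns one XOR of its files. This is the format of [11], where the query is the coefficient vector itself. Replacing a query by its coefficient vector cannot increase any leakage considered here, by data processing.

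### B. Strict and Weak Privacy

A protocol is *strictly private* if each $Q_n$ is independent of $\theta$. Every graph has a strictly private single-XOR protocol with $D\le N$ [3]. The client draws a uniform coefficient for each edge, sends it to both endpoints, flips the coefficient of $\theta$ at one endpoint, and adds all the answers. We call this the *baseline*.

Let $P_n$ be the law of $Q_n$, let $P_{n|e}$ be its law given $\theta=e$, and put $P_n^*(q)=\max_eP_{n|e}(q)$.

**Definition 1 (MI Leakage).** The MI leakage at server $n$ is $\varepsilon_n^{\rm MI}=I(\theta;Q_n,A_n)=I(\theta;Q_n)$. We write $D^{\rm MI}(\Lambda)$ for the infimum of $D$ over all protocols with $\sum_n\varepsilon_n^{\rm MI}\le\Lambda$.

**Definition 2 (Maximal Leakage).** The maximal leakage at server $n$ is

$$\varepsilon_n^{\max}=\log\sum_qP_n^*(q). \tag{2}$$

We write $D^{\max}(\lambda)$ for the infimum of $D$ over all protocols with $\varepsilon_n^{\max}\le\log\lambda$ for every $n$.

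### C. Main Results

**Theorem 1 (MI Leakage and Rate Tradeoff).** *Let $\mathcal G$ be any graph and let $\Lambda\ge0$.*

*(i) There is a protocol with $L=1$, with $\varepsilon_n^{\rm MI}\le d_n\Lambda/(2K)$ for every $n$, and with*

$$D\le1+2\min\{N2^{-\Lambda/3},\,K2^{-\Lambda}\}. \tag{3}$$

*If $\mathcal G$ is regular, the protocol can be chosen single-XOR.*

*(ii) Every protocol with $\sum_n\varepsilon_n^{\rm MI}\le\Lambda$ satisfies*

$$D\left(1+\frac{\Delta D}{K}\min\{D,\Delta\}\right)\ge2^{-20}K2^{-\Lambda}. \tag{4}$$

The leakage bounds in (i) sum to $\Lambda$. On a regular graph they are equal, so both parts apply to the per-server constraint $\varepsilon_n^{\rm MI}\le\varepsilon$ of [11], with $\Lambda=N\varepsilon$.

For the next theorem, define

$$\Phi(d,\lambda)=\max\{1,\ (d/\lambda)^{1/2},\ d^{3/5}\lambda^{-4/5}\}.$$

**Theorem 2 (Maximal Leakage and Rate Tradeoff).** *Let $\mathcal G$ be any graph.*

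*(i) If $\eta>0$ and $\lambda\ge3/2+\eta$, then*

$$D^{\max}(\lambda)=O_\eta\!\left(\min\{\Phi(\Delta,\lambda),\,1+\sqrt{N/\lambda}\}\right). \tag{5}$$

*(ii) For every $\lambda\ge1$,*

$$D^{\max}(\lambda)\ge\frac1{64}\max\left\{1,\ \Big(\frac{\bar d}{\lambda}\Big)^{1/2},\ \Big(\frac{\bar d}{\lambda}\Big)^{4/5}(\gamma\Delta)^{-1/5}\right\}. \tag{6}$$

*(iii) If $1\le\lambda\le3/2$, then*

$$(3-2\lambda)\frac K\Delta\le D^{\max}(\lambda)\le(3-2\lambda)N+3N^{2/3}. \tag{7}$$

*The upper bounds are achieved with $L=1$.*

**Corollary 1 (Matching Bounds).** *Fix $c,\eta>0$, and let $\Lambda\ge0$ and $\lambda\ge3/2+\eta$.*

*(a) If $K\ge cN^2$, then*

$$D^{\rm MI}(\Lambda)=\Theta_c\big(1+\min\{N2^{-\Lambda/3},K2^{-\Lambda}\}\big),\qquad D^{\max}(\lambda)=\Theta_{c,\eta}\big(1+\sqrt{N/\lambda}\big).$$

*(b) If $2^\Lambda\ge c\Delta^2$, then $D^{\rm MI}(\Lambda)=\Theta_c(1+K2^{-\Lambda})$. For graphs of bounded degree, this covers every $\Lambda$.*

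*(c) If $\mathcal G$ is $d$-regular, and either $\mathcal G$ has no four-cycle or $\lambda\ge d^{1/3}$, then $D^{\max}(\lambda)=\Theta_\eta(\Phi(d,\lambda))$.*

Regular graphs have $K/\Delta=N/2$, so (7) gives a threshold at $\log(3/2)$ bits. At any fixed smaller leakage the optimal download is linear in $N$. At the threshold it is $O(N^{2/3})$.

**Remark 1.** The protocol of [11] has a bias $p$ and upstream degrees $U_n\le d_n$, which sum to $K$. By [11, Eq. (16) and Theorem 2], server $n$ is silent with probability at most $p^{U_n}$, and

$$2^{\varepsilon_n^{\max}}=p^{U_n}+\sum_{j=1}^{U_n}p^j.$$

On a $d$-regular graph, $U=\max_nU_n$ lies in $[d/2,d]$. Leakage at most $\log\lambda$ therefore forces $p^U\le\lambda/U\le2\lambda/d$. By concavity, the download of that protocol is at least

$$\sum_n(1-p^{U_n})\ge\frac KU(1-p^U)\ge\frac N2\Big(1-\frac{2\lambda}d\Big).$$

For fixed $\lambda>3/2$, Theorem 2 gives $O(d^{3/5})$, independently of $N$. □

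## III. Weak PIR Schemes for General Graphs

In each protocol, the client first chooses a uniformly random endpoint $u$ of $\theta$. The other endpoint is $v$. Queries of different types are regarded as distinct symbols.

A *table* at server $n$ is a labeling $\ell:\mathcal E_n\to\{0,1,\dots,m\}$. The server answers it with the $m$ sums $\bigoplus_{e:\ell(e)=j}W_e$, $j\in[m]$. For $0<\pi\le1/m$, let $\tau_{m,\pi}$ be the law under which the labels are independent and take each nonzero value with probability $\pi$.

Tables are a form of the partition-and-code queries of Kadhe et al. [14], and similar queries are used for star graphs in [7]. The cancellation of undesired files follows [1], [3], and dummy requests appear in [15].

### A. Protocol 1: A Random Set of Helpers

The parameters are a positive integer $m$ and probabilities satisfying

$$0<\delta\le\beta\le1,\qquad0\le\zeta\le1-\delta,\qquad\pi:=\delta\beta\le\min\{1/2,1/m\}.$$

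**Step 1 – Roles.** Each server other than $u$, including $v$, independently becomes a *helper* with probability $\delta$, a *decoy* with probability $\zeta$, and idle otherwise. Let $S$ be the set of helpers, and let $B$ be a $\beta$-random subset of $S$.

**Step 2 – Queries for servers other than $u$.** A helper $w$ receives the set $S\setminus\{w\}$, with $u$ added if $w\in B$. It returns the XOR of the files it shares with members of this set. A decoy receives an independent table from $\tau_{m,\pi}$. An idle server receives the null query and is silent.

**Step 3 – Query for $u$.** The client draws $J$ uniformly from $[m]$ and sends $u$ a table. An edge $ux$ has label $J$ if $x\in B\triangle\{v\}$. Every other label is drawn independently as in $\tau_{m,\pi}$, conditioned to differ from $J$.

### B. Protocol 2: Retrieval Within Distance Two

To *extract* an edge $e$ at server $n$ with parameters $(m,\pi)$, the client draws a table from $\tau_{m,\pi}$ conditioned on $\ell(e)\ne0$. The other edges with label $\ell(e)$ are the *companions* of $e$. They form a $\pi$-random subset of $\mathcal E_n\setminus\{e\}$. Different extractions use independent randomness.

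**Step 1.** Extract $\theta$ at $u$ with parameters $(m_1,\pi_1)$.

**Step 2.** For each companion $uw$ from Step 1, extract $uw$ at $w$ with parameters $(m_2,\pi_2)$.

**Step 3.** For each companion $wz$ arising at a server $w$ in Step 2, request $W_{wz}$ directly from $z$.

The client prepares all three steps in advance and sends the queries in one round. Downloading the companions from Step 1 directly would resemble the local PIR scheme of [13]. Step 2 hides these requests from the neighbors of $u$.

### C. Protocol 3: Direct Download With Dummy Files

Fix $\rho\in(0,1]$. For each server $n$, define a random subset of $\mathcal E_n$ that contains each edge with probability $\rho$. If $d_n\rho\le1$, it is a uniform singleton with probability $d_n\rho$ and is empty otherwise. If $d_n\rho>1$, it is a $\rho$-random subset.

Every server receives such a subset and returns the files in it. At server $u$, the subset is conditioned to contain $\theta$.

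**Proposition 1 (Correctness).** *Each of the three protocols recovers $W_\theta$.*

*Proof.* In Protocol 1, a file shared by two helpers occurs in both of their answers. The helpers' answers therefore sum to $\bigoplus_{x\in B\cap\mathcal N(u)}W_{ux}$. Adding the $J$-th sum from $u$ leaves $W_{uv}$.

In Protocol 2, an extracted file is determined by the server's answer and the companion files. So Step 3 yields the files extracted in Step 2, and these yield $W_\theta$. Protocol 3 downloads $W_\theta$ directly. ∎

## IV. Completing the Proofs of Theorems 1 and 2

Subsection A bounds the download and describes the queries of Protocol 1. Subsection B proves the inequality behind both converses. Subsections C and D treat the two leakage metrics.

### A. Rate and Query Distributions

Counting the expected number of answer bits gives

$$\text{Protocol 1:}\quad D\le m+(N-1)(\delta+\zeta m), \tag{8}$$

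$$\text{Protocol 2:}\quad D\le m_1+\Delta\pi_1m_2+\Delta^2\pi_1\pi_2, \tag{9}$$

$$\text{Protocol 3:}\quad D\le1+2K\rho. \tag{10}$$

For Protocol 1, define a reference law $P_n^0$ as follows. With probability $\delta$ the query is a $\delta$-random subset of $[N]\setminus\{n\}$. With probability $\zeta$ it is a table from $\tau_{m,\pi}$. Otherwise it is null.

**Lemma 1.** *In Protocol 1, condition on $(u,v)$.*

*(a) For $n\ne u$, the law of $Q_n$ agrees with $P_n^0$ on tables and on the null query. Its likelihood ratio to $P_n^0$ is $\beta/\delta$ on sets containing $u$, and $(1-\beta)/(1-\delta)\le1$ on the other sets.*

*(b) Server $u$ receives a table $\ell$ with probability at most $\tau_{m,\pi}(\ell)/(m\pi)$.*

*Proof.* Given that $n$ is a helper, its set contains $u$ with probability $\beta$ and each vertex outside $\{n,u\}$ with probability $\delta$, all independently. This proves (a).

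For (b), note that $B$ is a $\pi$-random subset of $[N]\setminus\{u\}$. Given $J$, the labels at $u$ are therefore independent, and all except $\ell(\theta)$ have the same law as under $\tau_{m,\pi}$. The likelihood ratio is $(1-\pi)/\pi$ if $\ell(\theta)=J$. Otherwise it is $\pi/(1-\pi)$, which is no larger. At most one value of $J$ equals $\ell(\theta)$, so the average ratio is at most

$$\frac{1-\pi}{m\pi}+\frac{(m-1)\pi}{m(1-\pi)}\le\frac{1-\pi}{m\pi}+\frac1m=\frac1{m\pi},$$

where we used $m\pi\le1$. ∎

### B. A Decoding Inequality

Consider an arbitrary protocol. Let $A_n(q)$ be the answer of server $n$ to a fixed query $q$. Put

$$a_n(q)=H(A_n(q))/L,\qquad a=\sum_na_n(Q_n).$$

Then $\mathbb E[a]=D$. Correctness gives $a\ge1$ almost surely, so $D\ge1$.

For $e\in\mathcal E_n$ and $t\in[0,1]$, let $\mathcal R$ be a $t$-random subset of $\mathcal E_n\setminus\{e\}$, and define

$$g_{n,e}^t(q)=\frac1L\,\mathbb E_{\mathcal R}\,I\big(W_e;A_n(q)\mid W_{\mathcal E_n\setminus(\mathcal R\cup\{e\})}\big).$$

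This measures what the answer reveals about $W_e$ when each other file is unknown with probability $t$. It is analogous to an EXIT function in coding theory [16].

**Lemma 2.** *We have $0\le g_{n,e}^t(q)\le\min\{1,a_n(q)\}$ and $t\sum_{e\in\mathcal E_n}g_{n,e}^t(q)\le a_n(q)$.*

*Proof.* The first claim is immediate. For any $\mathcal R\subseteq\mathcal E_n$, independence of the files gives

$$\sum_{e\in\mathcal R}I(W_e;A_n(q)\mid W_{\mathcal E_n\setminus\mathcal R})\le I(W_{\mathcal R};A_n(q)\mid W_{\mathcal E_n\setminus\mathcal R})\le La_n(q).$$

Averaging over a $t$-random $\mathcal R$ proves the second claim. ∎

Define the random variables

$$X_t=\sum_{x\in\theta}g_{x,\theta}^t(Q_x),\qquad Y_s=\sum_{x\in\theta}\ \sum_{w\in\mathcal N(x)\setminus\theta}g_{w,xw}^s(Q_w).$$

Each server occurs at most twice in $Y_s$, so $Y_s\le2a$.

**Lemma 3.** *For $0\le t\le1/4$ and $0\le s\le1/2$, almost surely*

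$$1\le X_t+2tY_s+s\min\{1,2\gamma t\}\,a. \tag{11}$$

The case $t=s=0$ is the two-endpoint inequality used by Sadeh, Gu and Tamo [4].

*Proof.* Fix $\theta=\{u,v\}$ and a query tuple of positive probability given $\theta$. Independently color each vertex outside $\theta$ with $u$, $v$, $*$ or blank, with probabilities $t$, $t$, $s$ and $1-2t-s$.

For $x\in\theta$, let $S_x$ be the set of neighbors of $x$ with color $x$, and let $S=S_u\cup S_v$. Let $T$ be the set of vertices with color $*$ that have a neighbor in $S$. Call the following edges *hidden*:

- the edge $\theta$;
- the edges in $F=\{xw:x\in\theta,\ w\in S_x\}$;
- all edges between $S$ and $T$.

Let $Z$ be the collection of all other files.

Fix the coloring. Answers from outside $\theta\cup S\cup T$ are functions of $Z$. Correctness therefore gives

$$L\le I(W_\theta;A_u,A_v\mid Z)+I(W_\theta;A_S\mid A_u,A_v,Z)+H(A_T). \tag{12}$$

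Servers $u$ and $v$ share only $W_\theta$, so their answers are independent given $(W_\theta,Z)$. Hence the first term is at most $\sum_{x\in\theta}I(W_\theta;A_x\mid Z)$.

Both of these answers are functions of $(W_\theta,W_F,Z)$. Thus the second term is at most

$$I(W_\theta,W_F;A_S\mid Z)=\sum_{x\in\theta}\sum_{w\in S_x}I(W_{xw};A_w\mid Z).$$

The equality holds because the servers in $S$ have pairwise disjoint sets of hidden files, and each such set contains exactly one file from $F$ and does not contain $W_\theta$.

Now average over the coloring. At $x\in\theta$, the hidden edges other than $\theta$ form a $t$-random subset of $\mathcal E_x\setminus\{\theta\}$. So the first term of (12) has mean at most $LX_t$.

A vertex $w\in\mathcal N(x)\setminus\theta$ belongs to $S_x$ with probability $t$. Given this event, its other hidden edges form an $s$-random subset of $\mathcal E_w\setminus\{xw\}$, conditioned to omit the edge to the other endpoint of $\theta$ if that edge exists. The conditioning event has probability at least $1/2$. So the second term has mean at most $2tLY_s$.

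Finally, $z\in T$ requires that $z$ has color $*$ and that, for some $x\in\theta$, a common neighbor of $z$ and $x$ has color $x$. This has probability at most $s\min\{1,2\gamma t\}$. So the third term has mean at most $s\min\{1,2\gamma t\}La$. ∎

### C. Mutual Information Leakage

**Proof of Theorem 1(i).** For any reference law, $I(\theta;Q_n)\le I(u,v;Q_n)$ is at most the average relative entropy from the law of $Q_n$ given $(u,v)$ to that reference law. Also, $P(u=n)=d_n/(2K)$.

For $\Lambda\ge3$, use Protocol 1 with $m=1$ and $\delta=\beta=\zeta=2^{-\Lambda/3}$. By Lemma 1, every server other than $u$ sees exactly $P_n^0$. At $u$, the likelihood ratio is at most $1/(\zeta\pi)=2^\Lambda$. Thus $\varepsilon_n^{\rm MI}\le d_n\Lambda/(2K)$, and (8) gives $D\le1+2N2^{-\Lambda/3}$. For $\Lambda<3$ the baseline meets this bound. Both protocols are single-XOR.

Next use Protocol 3 with $\rho=2^{-\Lambda}$, taking the unconditioned subset as the reference. Again only $u$ sees a different law, with likelihood ratio at most $2^\Lambda$. The same leakage bound follows, and (10) gives $D\le1+2K2^{-\Lambda}$. On a $d$-regular graph this protocol is single-XOR when $d\rho\le1$. Otherwise $2K\rho>N$, and the baseline suffices. ∎

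**Proof of Theorem 1(ii).** Let $\mathrm{KL}$ denote relative entropy in nats. Split the total leakage into

$$\Lambda_1=\frac1K\sum_e\sum_{n\in e}\mathrm{KL}(P_{n|e}\|P_n),\qquad\Lambda_2=\frac1K\sum_e\sum_{n\notin e}\mathrm{KL}(P_{n|e}\|P_n).$$

Then $\exp(\Lambda_1+\Lambda_2)\le2^\Lambda$. For any real function $\phi$, the Donsker–Varadhan inequality and $\ln y\le y-1$ give

$$\mathbb E_{P_{n|e}}[\phi]\le\mathrm{KL}(P_{n|e}\|P_n)+\mathbb E_{P_n}[\exp(\phi)-1]. \tag{13}$$

*Servers outside $\theta$.* For $w\notin e$, take $\phi=\frac12\sum_{x\in e\cap\mathcal N(w)}g_{w,xw}^s$. Since $0\le\phi\le1$, we have $\exp(\phi)-1\le2\phi$. Sum (13) over $w$ and average over $e$. Each pair $(w,x)$ arises from at most $\Delta$ edges $e$, so Lemma 2 gives

$$\tfrac12\mathbb E[Y_s]\le\Lambda_2+\frac{\Delta D}K\min\{1/s,\Delta\}. \tag{14}$$

Set

$$h=\frac{\Delta D}K\min\{D,\Delta\},\qquad t_0=\frac1{4(1+\Lambda_2+h)}.$$

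For $0<y\le1$, take expectations in (11) with $t=t_0y^2$ and $s=y/(2D)$. The last term of (14) is then at most $2h/y$. Therefore

$$\mathbb E[X_{t_0y^2}]\ge1-4t_0y^2\Lambda_2-8t_0hy-\frac y2\ge1-\frac52y. \tag{15}$$

*Endpoints of $\theta$.* Let $r_0=\ln(Kt_0/D)$. We claim that $r_0\le\Lambda_1+12$, and may assume $r_0>0$. Put $t(r)=t_0\exp(-r/2)$, and for $n\in e$ define

$$\phi_{n,e}(q)=\int_0^{r_0}g_{n,e}^{t(r)}(q)\,dr.$$

By (15) with $y=\exp(-r/4)$,

$$\frac1K\sum_e\sum_{n\in e}\mathbb E_{P_{n|e}}[\phi_{n,e}]=\int_0^{r_0}\mathbb E[X_{t(r)}]\,dr\ge r_0-10.$$

The fundamental theorem of calculus and $g\le1$ give

$$\exp(\phi_{n,e})-1=\int_0^{r_0}g_{n,e}^{t(r)}\exp\Big(\int_r^{r_0}g_{n,e}^{t(r')}\,dr'\Big)dr\le\int_0^{r_0}g_{n,e}^{t(r)}\exp(r_0-r)\,dr.$$

Applying Lemma 2, we obtain

$$\frac1K\sum_e\sum_{n\in e}\mathbb E_{P_n}[\exp(\phi_{n,e})-1]\le\int_0^{r_0}\frac{D\exp(r_0-r)}{Kt(r)}\,dr=\int_0^{r_0}\exp(-r/2)\,dr\le2.$$

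Now (13) gives $r_0-10\le\Lambda_1+2$, as claimed. Since $1+\Lambda_2+h\le\exp(\Lambda_2)(1+h)$ and $4\exp(12)<2^{20}$,

$$K\le4\exp(12+\Lambda_1)\,D(1+\Lambda_2+h)\le2^{20}\,2^\Lambda D(1+h).$$

This is (4). ∎

### D. Maximal Leakage

We first bound the leakage of Protocols 1 and 2.

*Protocol 1 with $\zeta=0$.* By Lemma 1, the null query contributes at most $1-\delta$ to the sum in (2), and the set queries contribute at most $\beta$. Given $\theta$, a fixed server plays the role of $u$ with probability at most $1/2$. Hence

$$2^{\varepsilon_n^{\max}}\le1-\delta+\beta+\frac1{2m\delta\beta}. \tag{16}$$

*Protocol 2.* An extraction produces a table $\ell$ with probability at most $\tau_{m,\pi}(\ell)/(m\pi)$. Server $u$ receives only its Step 1 table, so queries of this type contribute at most $1/(2m_1\pi_1)$.

A server $z\ne u$ receives a set $F\subseteq\mathcal E_z$ of direct requests, and possibly a Step 2 table. Condition on $(u,v)$. The presence and content of the table depend only on whether $uz$ is a companion of $\theta$ and on the extraction at $z$. The event $wz\in F$ depends only on whether $uw$ is a companion of $\theta$ and on the extraction at $w$. It has probability at most $\pi_1\pi_2$.

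These events and the table are mutually independent. Thus

$$P(\text{no table},F)\le(\pi_1\pi_2)^{|F|},\qquad P(\ell,F)\le\frac{\pi_1\,\tau_{m_2,\pi_2}(\ell)}{m_2\pi_2}(\pi_1\pi_2)^{|F|}.$$

The bounds do not depend on $(u,v)$. Summing over $\ell$ and $F$ gives

$$2^{\varepsilon_n^{\max}}\le\frac1{2m_1\pi_1}+\Big(1+\frac{\pi_1}{m_2\pi_2}\Big)\exp(\Delta\pi_1\pi_2). \tag{17}$$

**Proof of Theorem 2(i).** We may assume $\eta\le1$. Put $\mu=\lambda-3/2$. Then $\mu\ge\eta$, $\mu\ge2\eta\lambda/5$ and $1+\mu\ge2\lambda/3$.

In Protocol 1, take

$$\zeta=0,\qquad\beta=\frac\eta2,\qquad m=\big\lceil\beta^{-2}+\sqrt{N/\lambda}\big\rceil,\qquad\delta=\frac1{m\beta(1+\mu)}.$$

These parameters are admissible because $m\ge\beta^{-2}\ge4$. The right side of (16) is at most $1+\mu/2+(1+\mu)/2=\lambda$. By (8),

$$D\le m+\frac{3N}{\eta m\lambda}=O_\eta\big(1+\sqrt{N/\lambda}\big).$$

For Protocol 2, let $d=\max\{\Delta,d_0\}$, where the constant $d_0=d_0(\eta)\ge1$ is chosen below. Write $\Phi=\Phi(d,\lambda)$ and take

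$$m_1=\lceil\Phi\rceil,\quad\pi_1=\frac1{(1+\mu)m_1},\quad k=d\pi_1,\quad m_2=\big\lceil2\sqrt{k/\mu}\big\rceil,\quad\pi_2=\frac{m_2}d.$$

We have $\Phi^2\ge d/\lambda$ and $\Phi^{5/2}\ge d^{3/2}/\lambda^2$. Also $k\le3d/(2\lambda\Phi)\le3\Phi/2$. It follows that

$$km_2\le k+2k^{3/2}\mu^{-1/2}=O_\eta(\Phi),\qquad m_2^2\le2+8k/\mu=O_\eta(\Phi),$$

with constants independent of $d_0$. Since $\Phi\le d^{3/5}$, a sufficiently large $d_0$ ensures both $m_2\pi_2=m_2^2/d\le1$ and $\exp(km_2/d)\le1+\eta/5$.

Moreover, $\pi_1/(m_2\pi_2)=k/m_2^2\le\mu/4$. The right side of (17) is therefore at most

$$\frac{1+\mu}2+\Big(1+\frac\mu4\Big)\Big(1+\frac\eta5\Big)\le\frac32+\mu=\lambda.$$

By (9), $D\le m_1+2km_2=O_\eta(\Phi)$. Finally, $\Phi\le d_0\,\Phi(\Delta,\lambda)$. ∎

**Proof of Theorem 2(ii).** Put $t=16\lambda D/\bar d$. If $t>1/4$, then $D\ge\frac1{64}\max\{1,\bar d/\lambda\}$, which implies (6). Assume $t\le1/4$.

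By Markov's inequality, the event $\mathcal A=\{a\le2D\}$ has probability at least $1/2$. Since $P(\theta=e,Q_n=q)\le P_n^*(q)/K$, Lemma 2 gives

$$\mathbb E[X_t\mathbf 1_{\mathcal A}]\le\frac1K\sum_n\sum_{q:\,a_n(q)\le2D}P_n^*(q)\frac{a_n(q)}t\le\frac{2N\lambda D}{Kt}=\frac14.$$

Multiply (11) by $\mathbf 1_{\mathcal A}$ and take expectations. For $0\le s\le1/2$, we get

$$\frac14\le2t\,\mathbb E[Y_s\mathbf 1_{\mathcal A}]+4\gamma stD. \tag{18}$$

Taking $s=0$ and using $Y_0\le2a$ yields

$$1\le32tD=512\lambda D^2/\bar d. \tag{19}$$

This proves the square-root bound in (6).

For the last bound, let $s,M>0$ and split the terms of $Y_s$ according to whether $a_w(Q_w)>M$. On $\mathcal A$, at most $2D/M$ servers satisfy this inequality, and each contributes at most $2$. Each pair $(w,x)$ arises from at most $\Delta$ values of $\theta$, so the remaining terms have expectation at most

$$\frac\Delta K\sum_w\sum_{q:\,a_w(q)\le M}P_w^*(q)\sum_{e\in\mathcal E_w}g_{w,e}^s(q)\le\frac{2\lambda'M}s,\qquad\text{where }\lambda'=\frac{\lambda\Delta}{\bar d}.$$

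Thus (18) gives

$$\frac14\le4t\Big(\frac{2D}M+\frac{\lambda'M}s+\gamma sD\Big).$$

Set $\omega=(\lambda'\gamma D^2)^{1/3}$, $M=D/\omega$ and $s=\omega/(\gamma D)$. If $s\le1/2$, the last display gives $1\le64t\omega$. If $s>1/2$, then $\omega>D/2$, and the same inequality follows from (19). Substituting for $t$ and $\omega$ and cubing, we obtain

$$D^5\ge2^{-30}\,\frac{\bar d^{\,4}}{\lambda^4\gamma\Delta}.$$

Together with $D\ge1$, this proves (6). ∎

**Proof of Theorem 2(iii).** Let $\psi_n=\min\{1,a_n(Q_n)\}$. Lemmas 2 and 3 with $t=s=0$ give $\sum_{n\in\theta}\psi_n\ge1$. For every $n$ and $e$,

$$\mathbb E[\psi_n\mid\theta=e]-\mathbb E[\psi_n]\le\sum_q\big(P_n^*(q)-P_n(q)\big)\le\lambda-1.$$

Hence $\sum_{n\in e}\mathbb E[\psi_n]\ge3-2\lambda$ for every edge $e$. Summing over the edges gives $\Delta D\ge(3-2\lambda)K$.

For the upper bound, use Protocol 1 with $m=\lceil N^{2/3}\rceil\ge2$, $\delta=\beta=m^{-1/2}$ and $\zeta=0$. By (8) and (16), it has download at most $3N^{2/3}$ and leakage at most $\log(3/2)$. Run it with probability $2\lambda-2$, and run the baseline otherwise. The sum in (2) is then at most $\frac32(2\lambda-2)+(3-2\lambda)=\lambda$, and the download satisfies (7). ∎

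**Proof of Corollary 1.** By (4), either $D\ge2^{-21}K2^{-\Lambda}$, or both

$$D^3\ge2^{-21}K^22^{-\Lambda}/\Delta\qquad\text{and}\qquad D^2\ge2^{-21}K^22^{-\Lambda}/\Delta^2.$$

If $K\ge cN^2$, the cubic inequality gives $D\ge2^{-7}c^{2/3}N2^{-\Lambda/3}$. If $2^\Lambda\ge c\Delta^2$, the quadratic inequality gives $D\ge2^{-11}\sqrt c\,K2^{-\Lambda}$. With $D\ge1$ and (3), this proves the MI statements.

For maximal leakage, compare (5) and (6). In (a) we have $\bar d\ge2cN$. In (c), either $\gamma=1$ or $d^{3/5}\lambda^{-4/5}\le(d/\lambda)^{1/2}$. ∎

## V. Special Graphs

### A. Complete Graphs

Under the per-server constraint $\varepsilon_n^{\rm MI}\le\varepsilon$, Corollary 1 shows that the optimal download on $K_N$ is

$$\begin{cases}\Theta(N2^{-N\varepsilon/3}),&0\le N\varepsilon\le\frac32\log N,\\[2pt]\Theta(N^22^{-N\varepsilon}),&\frac32\log N\le N\varepsilon\le2\log N,\\[2pt]\Theta(1),&N\varepsilon\ge2\log N.\end{cases}$$

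Single-XOR protocols attain these orders. Under maximal leakage, the single-XOR format has a cost, which we now determine.

**Theorem 3 (Single-XOR Protocols).** *For any graph and $\lambda\ge3$, the optimal download $D_1$ among single-XOR protocols with maximal leakage at most $\log\lambda$ at every server satisfies*

$$\frac{\bar d}{2\lambda}\le D_1\le1+\frac{N-1}{2(\lambda-2)}.$$

*In particular, their optimal rate on $K_N$ is $(1+o(1))2\lambda/N$ when $\lambda\to\infty$ and $\lambda=o(N)$.*

*Proof.* For the upper bound, apply (8) and (16) with $m=\beta=1$, $\zeta=0$ and $\delta=1/(2(\lambda-2))$.

For the lower bound, let $F_n$ be the set of edges in the XOR returned by server $n$. Fix $\theta$ and the queries. Since the answers are linear, $W_\theta$ is the XOR of the answers of some set $C$ of servers with $F_n\ne\emptyset$.

Some endpoint $u\in C$ of $\theta$ has $\theta\in F_u$. Every other edge $uw\in F_u$ must cancel, which forces $w\in C$. Thus $a\ge|C|\ge|F_u|$, and so

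$$\frac1a\le\sum_{n:\,\theta\in F_n}\frac1{|F_n|}.$$

Jensen's inequality now gives

$$\frac1D\le\mathbb E\Big[\frac1a\Big]\le\frac1K\sum_n\sum_qP_n^*(q)\le\frac{2\lambda}{\bar d}.\qquad∎$$

For fixed $\lambda\ge3$, single-XOR protocols on $K_N$ therefore need download $\Theta(N)$, while general protocols with $L=1$ need only $\Theta(\sqrt N)$.

**Remark 2.** On $K_N$, the upstream degrees in [11] are $0,\dots,N-1$. By Remark 1, the general protocol of [11] has

$$D\ge N-\sum_{j=0}^{N-1}p^j\ge N-1-\lambda.$$

So Theorem 3 improves on it by an unbounded factor within the same answer format.

For MI leakage, suppose that this protocol or its cyclic-shift variant, which has the same download, achieves $D\le N/2$. The first inequality above then forces $1-p\le2/N$. Each query coefficient therefore equals $1$ with probability at most $1-p+1/K\le2/(N-1)$. Given $\theta=e$, however, exactly one of the two coefficients of $W_e$ equals $1$. Applying data processing for relative entropy to these two coefficients gives total leakage at least $\log(N-1)-3$.

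In comparison, (3) gives $D\le N/2$ with total leakage $7$ bits for every $N\ge10$. With total leakage $\log N$, it gives $D\le1+2N^{2/3}$. □

### B. Complete Bipartite and Other Dense Graphs

Complete bipartite graphs whose sides have a bounded size ratio are dense, so Corollary 1(a) applies to them. For dense graphs, our arguments also give the order of the optimal download under the metric of [12]. A protocol is *$\epsilon$-private* if $P_{n|e}(q)\le\exp(\epsilon)P_{n|e'}(q)$ for all $n,q,e,e'$.

**Theorem 4 ($\epsilon$-Privacy).** *For any graph and $\epsilon\ge0$, the optimal download $D_\epsilon$ of an $\epsilon$-private protocol satisfies*

$$\tfrac14\sqrt K\exp(-\epsilon/2)\le D_\epsilon\le1+6N\exp(-\epsilon/2).$$

*Hence $D_\epsilon=\Theta_c(1+N\exp(-\epsilon/2))$ when $K\ge cN^2$.*

*Proof.* Put $\delta=\sqrt8\exp(-\epsilon/2)$. If $\delta>1/2$, the baseline meets the upper bound. Otherwise use Protocol 1 with $m=1$, $\beta=1/2$ and $\zeta=\delta$.

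Given $(u,v)$, Lemma 1 shows that the likelihood ratio to $P_n^0$ is at most $2/\delta^2$ at every server, and at least $1/2$ when $n\ne u$. Averaging over the choice of $u$ gives

$$\tfrac14P_n^0\le P_{n|e}\le2\delta^{-2}P_n^0.$$

So the protocol is $\epsilon$-private, and (8) gives the upper bound.

Conversely, $\epsilon$-privacy implies $P_{n|e}\le\exp(\epsilon)P_n$. Lemma 2 then gives $\mathbb E[X_t]\le\exp(\epsilon)D/(Kt)$. Taking expectations in (11) with $s=0$ and $t=1/(8D)$, and using $Y_0\le2a$, we obtain

$$1\le\frac{8\exp(\epsilon)D^2}K+\frac12.$$

This is the lower bound. ∎

## VI. Conclusion

We have given G-WPIR schemes and converses for arbitrary simple graphs. They match up to constant factors in the cases listed in Corollary 1, and they locate a maximal leakage threshold of $\log(3/2)$ bits on regular graphs. The bounds do not match for every graph. Open cases include graphs of intermediate degree at small MI leakage, highly irregular graphs, and, under maximal leakage, sparse graphs with many four-cycles. The optimal constants for general protocols and the order of the download exactly at the threshold also remain open.
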